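\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\usepackage[parfill]{parskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DNF}{\mathrm{DNF}}
\DeclareMathOperator{\corr}{corr}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{How Far Back Must a Loss Look?\\
The Cost of Learning from Short Windows of a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data follow a random walk on the $d$-dimensional hypercube, a loss that compares two consecutive samples makes a single junta easy to learn. We ask how many consecutive samples a loss must see when the target is built from many juntas. For noisy regression with a sum of $d$ monomials of degree $k\le\log d$, we show that the statistical query complexity with windows of $m\le d$ samples is $d^{\Theta(\Lambda)}$, where
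\[
\Lambda=\max\Big\{1,\ \frac km,\ \sqrt{\frac{k\log(d/m)}{\log d}}\Big\}.
\]
The exponent falls from $k$ to $\sqrt k$ over the first $\sqrt k$ samples, and then keeps that order up to $m=d^{0.99}$. For noiseless DNF formulas with $d$ terms, the same formula holds with $k=\log d$ whenever $m\le d/2^{(\log\log d)^2}$, and the complexity is polynomial if and only if $m=\Omega(d)$. The lower bounds extend to large-batch noisy SGD with any architecture and any loss on windows. The upper bounds use only two labels of a window at a time.
\end{abstract}

\section{Introduction}

A gradient method sees its data through a loss. On a time series, the choice of loss includes the choice of how many consecutive samples it may compare. A pointwise loss looks at one sample, a temporal-difference (TD) loss at two, and multi-step objectives at longer stretches. We call this number the \emph{window length}.

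Cornacchia, Mikulincer and Mossel~\cite{CMM26} studied the first two cases for the lazy random walk on $\{\pm1\}^d$. They proved that a two-layer network trained with a TD loss learns a $k$-junta from $\tilde O_k(d)$ samples, whereas large-batch noisy SGD with a pointwise loss faces the barrier familiar from independent data. For one junta, the whole gain comes from the second sample.

Their definition of noisy SGD allows a loss on any tuple of samples. This raises a question: \emph{what does each further sample in the window buy?} A single junta cannot tell us, so we turn to the two basic ways of combining many juntas, sums and disjunctions. These give sparse polynomials and DNF formulas. Both are learnable from a random walk in polynomial time by the method of~\cite{BMOS05}, which compares samples that are $\Theta(d)$ steps apart. We show that, for statistical algorithms, lags this long are needed, and we compute the price of shorter ones.

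\section{Summary of Contributions}

Consider first a sum of $d/k$ parities whose supports form an unknown partition of $[d]$. Every flip changes the label by $\pm2$, so the size of one increment says nothing about the partition. Two increments are informative, because flips inside the same parity always cancel. Here a third sample helps.

To hide from $t$ flips, the supports should be arranged so that sets of $t$ coordinates look alike. With $d$ parities, there is room for such an arrangement in which each of the $k$ variables of a parity is one of about $d^{1/t}$ candidates. The learner can then search through $d^{k/t}$ candidate parities. Alternatively, it can wait for a window in which more than $t$ flips land among the candidates, an event of probability roughly $(m/d)^t$. Balancing the two costs over $t\le m$ suggests the answer, which we prove. Logarithms are in base two.

\begin{theorem}[Informal]
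Learning a sum of $d$ monomials of degree $k\le \log d$ with noisy labels, from statistics of $m\le d$ consecutive samples, has complexity $d^{\Theta(\Lambda)}$, where
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(k,m):=\max\Big\{1,\ \frac km,\ \sqrt{\frac{k\log(d/m)}{\log d}}\Big\}.
\end{equation}
For noiseless $d$-term DNF formulas, with $k=\log d$, the lower bound holds for all $m$, and the upper bound holds unless $m$ is very close to $d$.
\end{theorem}

The main regimes are as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Window length & Degree-$k$ polynomials & DNF ($k=\log d$)\\
\midrule
$m=O(1)$, e.g.\ pointwise or TD losses & $d^{\Theta(k)}$ & $d^{\Theta(\log d)}$\\
$\sqrt k\le m\le d^{0.99}$ & $d^{\Theta(\sqrt k)}$ & $d^{\Theta(\sqrt{\log d})}$\\
$m=\Theta(d)$ & $d^{\Theta(1)}$ & $d^{\Theta(1)}$\\
\bottomrule
\end{tabular}
\end{center}

Temporal correlations therefore help on two widely separated time scales, with a long plateau in between. Section~\ref{sec:results} gives the precise statement. Section~\ref{sec:sgd} transfers it to noisy SGD. This takes the large-batch barrier of~\cite{CMM26} beyond pointwise losses: in that regime, no loss on $o(d)$ consecutive samples learns DNF formulas with polynomial resources, even to constant advantage.

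\section{Related Works}

\paragraph{Independent samples.}
The case $m=1$ is the statistical query (SQ) model~\cite{Kea98}, in which DNF formulas have complexity $d^{\Theta(\log d)}$~\cite{Ver90,BFJ94}. The classical hard instances are single parities, and these are easy once $m=2$. Queries on tuples of \emph{independent} samples are studied in~\cite{BKW03,FG17}.

\paragraph{Learning from random walks.}
Early results on this model are in~\cite{BFH02}. The closest algorithm to ours is that of Bshouty, Mossel, O'Donnell and Servedio~\cite{BMOS05}, which gives the endpoint $m=\Theta(d)$ of our upper bound. We use their weighted Fourier sums and their level-by-level search. The closest lower bound is due to Roch~\cite{Roch07}. He showed that queries on pairs of samples cannot efficiently learn parities of unrestricted degree when the two points are at distance $\omega(\log d)$. His obstruction is that the samples are too far apart. Ours is that they are too close, and it applies to DNF formulas and to queries that read every intermediate label.

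\paragraph{Edges and local queries.}
Influences can be estimated from random edges~\cite{BLT20}, that is, with $m=2$. Influences of restrictions suffice to learn polynomial-size decision trees to constant error in time $d^{O(\log\log d)}$~\cite{BLQT21}. Our result shows that no algorithm using only edge statistics extends this to DNF formulas, where $d^{\Omega(\log d)}$ is needed. With \emph{chosen} queries within distance $O(\log d)$ of a random point, DNF formulas are learnable in time $d^{O(\log\log d)}$~\cite{AFK13}. Statistics of passive windows cannot match this even at length $d^{0.99}$.

\paragraph{Gradient descent and statistical queries.}
Comparing noisy SGD with a run on uninformative labels is the method of Abbe and Sandon~\cite{AS20}, adapted to random-walk batches in~\cite{CMM26}. Independent random labels cannot play that role here, since a window detects them at once. Our reference labels instead come from an unseen, translated copy of the walk. The emulation of query algorithms by gradient descent goes back to~\cite{AS20,AKMSS21}.

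\section{The Complexity of Learning from Windows}\label{sec:results}

Throughout, $d$ exceeds a universal constant, $1\le m\le d$, and $R:=d/m$. The letters $c,C$ denote positive universal constants. Norms and inner products refer to the uniform measure, $\chi_S(x)=\prod_{i\in S}x_i$, and $\odot$ is the coordinatewise product.

\paragraph{Data.}
The inputs follow the $\frac12$-lazy walk of~\cite{CMM26}. The point $x^{(0)}$ is uniform, and each step picks a uniform coordinate and flips it with probability $\frac12$. The labels are $y^{(s)}=f(x^{(s)})+\sigma g_s$, with independent standard Gaussians $g_s$. A \emph{window} is a list of $m$ consecutive labelled samples, and $P_f$ denotes its law. We consider two classes of targets.
\begin{itemize}
\item $\cP_k$, for $1\le k\le\log d$, consists of the polynomials of degree at most $k$ with at most $d$ monomials and $\|f\|_2\le1$.
\item $\DNF$ consists of the $\pm1$-valued DNF formulas with at most $d$ terms. For this class we take $\sigma=0$ and set $k=\lfloor\log d\rfloor$ in~\eqref{eq:Lambda}.
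\end{itemize}

\begin{definition}[Window complexity]
A \emph{query} is a measurable function $\phi$ from windows to $[-1,1]$. An answer of tolerance $\eta$ is any number within $\eta$ of the mean $P_f\phi$. Fix $\varepsilon\in[1/d,1/2]$. Then $Q_m(\mathcal F)$ is the least $Q$ for which some algorithm, making $Q$ adaptive queries of tolerance $1/Q$, outputs $h$ with $\|h-f\|_2^2\le\varepsilon$ with probability at least $0.9$, for every $f\in\mathcal F$ and all valid answers.
\end{definition}

For a single Boolean $k$-junta with $k\le\log d$, the complexity is polynomial already at $m=2$. Indeed, the probability that a step flips coordinate $j$ and changes the label is $\mathrm{Inf}_j(f)/(2d)$.

\paragraph{Algorithm.}
Set $\rho=1$ if $m\le\sqrt d$, and $\rho=e^{-1/(4R)}$ otherwise. Define
\[
\mu(S):=\hat f(S)^2\rho^{|S|},\qquad W(I):=\sum_{S\supseteq I}\mu(S).
\]
For small sets $I$, the quantity $W(I)$ can be estimated from the products $y^{(0)}y^{(\ell)}$ with $\ell<m$. These are the cross terms of squared $\ell$-step temporal differences. Algorithm~\ref{alg} uses $W$ to trap every large Fourier coefficient in a small set of coordinates, and then searches those sets.

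\begin{algorithm}[t]
\caption{\textit{Truncated search with containers}\\ Depth $t$, degree $w$, and constants $\gamma=d^{-3}$, $\beta=d^{-8}$, $b=\beta^{-1/t}$.}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Phase 1: Find containers.} Below, $\tilde W$ estimates $W$ to within $\beta^2/10$.
\State Compute $\tilde W(\emptyset)$. Call $I$ \emph{kept} if $|I|<t$, $\tilde W(I)$ has been computed, and $\tilde W(I)\ge\beta/2$.
\For{each kept set $I$, in order of size}
\State Compute $\tilde W(I\cup\{j\})$ for every $j\in[d]$.
\State Set $U_I=\{j:\tilde W(I\cup\{j\})\ge\tilde W(I)/(2b)\}$.
\EndFor
\Statex \textbf{Phase 2: Search the containers.}
\State Estimate $\hat f(S)$ to within $\gamma/4$ for each $S$ of size at most $w$ that lies in some $U_I$.
\State \textbf{Output} the estimates of absolute value at least $\gamma/2$, and zero for all other $S$.
\end{algorithmic}
\end{algorithm}

\paragraph{Main Result.}

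\begin{theorem}\label{thm:main}
Let $\Lambda$ be as in~\eqref{eq:Lambda}. For every $1\le m\le d$ the following hold.
\begin{enumerate}
\item[(a)] If $m/\sqrt d\le\sigma^2\le d$, then
$\;d^{c\Lambda}\le Q_m(\cP_k)\le d^{C\Lambda}$.
The upper bound holds for all $\sigma^2\le d$.
\item[(b)] $\;d^{c\Lambda}\le Q_m(\DNF)\le d^{C\Lambda+C\min\{\log R,\ \log\log d\}}$.
\end{enumerate}
The upper bounds also hold for the running time and sample size of a learner that receives independent windows.
\end{theorem}

Part (b) gives $Q_m(\DNF)=d^{\Theta(\Lambda)}$ for $m\le d/2^{(\log\log d)^2}$. For larger $m$ the two exponents need not match. They still show that $Q_m(\DNF)$ is polynomial exactly when $m=\Omega(d)$. In part (a), unit noise is covered for all $m\le\sqrt d$, and for shorter windows the noise may vanish with $d$.

\paragraph{Ideas of the proof.}
For the upper bound, fix $S$ with $\mu(S)\ge\beta$. Grow a subset $I\subseteq S$ by adding any element that reduces $W(I)$ by a factor larger than $b$. This stops in fewer than $t$ steps, and then $S$ lies in the container $U_I$. The argument is in the spirit of the container method~\cite{KW82}.

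For the lower bound, it is not enough to match a few moments of the labels. Their entire joint law must be independent of the secret. We obtain this from an exact symmetry. Coordinates are arranged in $k\times q$ arrays, and each junta reads one cell per row. The cells are selected by the words in a secret coset of a linear code. On any $t$ rows the secret shift agrees with a codeword, so flips confined to $t$ rows cannot detect it.

It remains to show that a fixed query cannot correlate the labels with the starting point. The supports have small intersections, as in a Nisan--Wigderson design~\cite{NW94}. Hence every nonconstant character generated by a few juntas retains a constant fraction of some support, and is hard to guess. We make the signal in each array so weak that interactions among many juntas are negligible. Combining many independent arrays then gives a target of unit norm.

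\section{Noisy SGD with Window Losses}\label{sec:sgd}

We use the model of~\cite[Definition 3]{CMM26}, with windows as the tuples.

\begin{definition}[Noisy SGD on windows]
Let $h_\theta$, $\theta\in\bR^M$, be any family of predictors, and let $\cL(\theta;\xi)$ be an almost surely differentiable loss of a window $\xi$. From an initialization independent of the target and the data, iterate
\[
\theta^{(n+1)}=\theta^{(n)}-\gamma_n\Big(\frac1B\sum_{\xi\in\mathcal B_n}[\nabla_\theta\cL(\theta^{(n)};\xi)]_A+\zeta^{(n)}\Big).
\]
Here the $\zeta^{(n)}\sim\mathcal N(0,\tau^2I_M)$ are independent, and $[\cdot]_A$ clips each coordinate to $[-A,A]$. The batch $\mathcal B_n$ consists of $B$ windows with consecutive starting times. The batches occupy successive disjoint stretches of one trajectory.
\end{definition}

Write $\corr(h,f)=\langle h,f\rangle/\|h\|_2$, with $\corr(0,f)=0$. For $\pm1$-valued $h$ and $f$ this equals $2\pr(h=f)-1$.

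\begin{theorem}\label{thm:sgd}
Consider either setting of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $\Lambda\ge C$, there is a random target $F$ in the class, with $\|F\|_2=1$, such that for every family of predictors, every loss and all step sizes,
\[
\E\,\corr(h_{\theta^{(T)}},F)\le d^{-1/3}+\frac{A\sqrt{TM}}{\tau}\Big(d^{-c\Lambda}+\frac{4d}{B}\Big)^{1/2}.
\]
\item[(b)] Let $Q$ be the upper bound in Theorem~\ref{thm:main}, rounded up. There are a family of predictors, a loss and an initialization with $M=Q+1$, $T=Q$ and $A=1$ such that, for all $\tau\le Q^{-4}$ and $B\ge Q^5$, noisy SGD learns every target in the class to error $\varepsilon$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

For example, take DNF formulas and any $m=o(d)$, so that $\Lambda\to\infty$. If $TMA^2/\tau^2\le d^{\alpha}$ for a constant $\alpha$, and $B\ge d^{\alpha+2}$, then the expected accuracy is at most $\frac12+o(1)$.

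\begin{remark}[Scope]
Like the lower bound of~\cite{CMM26}, part (a) needs large batches. Without such a condition, an arbitrary model could store samples in its parameters and so lengthen its own window. Part (b) is an emulation. It shows that the exponent in (a) has the right order wherever Theorem~\ref{thm:main} is tight, and it makes no claim about standard architectures.
\end{remark}

\section{Conclusion}

Two consecutive samples reveal which coordinates matter. Finding out how those coordinates are grouped takes longer windows, at a cost given by~\eqref{eq:Lambda}. Three questions remain open. The first is the exact exponent for DNF formulas when $m>d/2^{(\log\log d)^2}$. The second is whether the lower bound for polynomials of constant degree persists without label noise. The third is whether a standard network trained on multi-step temporal differences attains the optimal exponent.

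\appendix

\section{Proof of the Lower Bounds in Theorem~\ref{thm:main}}

Both lower bounds, and Theorem~\ref{thm:sgd}(a), rest on the following statement.

\begin{proposition}[A target hidden from windows]\label{prop:hidden}
There is a universal $\Lambda_0$ such that the following holds in either setting of Theorem~\ref{thm:main} when $\Lambda\ge\Lambda_0$. There are a random target $F$ in the class and a fixed law $P_*$ on windows such that $\|F\|_2=1$, the mean function $\bar F=\E_FF$ satisfies $\|\bar F\|_2\le d^{-1/3}$, and every query $\phi$ satisfies
\[
\E_F(P_F\phi-P_*\phi)^2\le d^{-c\Lambda}.
\]
\end{proposition}

\subsection{The construction}

Assume $\Lambda\ge\Lambda_0$. Since $\Lambda\le k\le\log d$, taking $\Lambda_0$ large makes $k$ and $d$ large as well. It also lets us absorb factors $d^{O(1)}$ into $d^{-c\Lambda}$ by decreasing $c$. Set
\[
t=\lceil k/\Lambda\rceil,\qquad r=\Big\lfloor\frac{k}{100t}\Big\rfloor,\qquad q=2^{\lfloor(\log d)/(40t)\rfloor},\qquad N=q^{2t}.
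\]
Then $k/\Lambda\le t\le2k/\Lambda$ and $\log q\ge\Lambda\log d/(160k)\ge\Lambda/160$. Consequently,
\begin{equation}\label{eq:params}
N\le d^{1/20},\qquad q^k\ge d^{\Lambda/160},\qquad r\ge\Lambda/400,\qquad \max\{r,\,ek/t\}\le e\Lambda\le\sqrt q.
\end{equation}

\begin{lemma}\label{lem:code}
There is a subspace $H\subseteq\bF_q^k$ of size $N$ such that (i) its projection to any $t$ coordinates is onto, and (ii) distinct words of $H$ agree in fewer than $5t$ coordinates.
\end{lemma}

\begin{proof}
Take the row space of a uniform $2t\times k$ matrix. Any given $t$ columns are dependent with probability at most $q^{-t}$. A given nonzero combination of the rows vanishes on $5t$ given coordinates with probability $q^{-5t}$. By~\eqref{eq:params}, the probability that any of these events occurs is at most
\[
\binom kt q^{-t}+q^{2t}\binom k{5t}q^{-5t}\le2q^{-t/2}<1.
\]
If none occurs, then (i) and (ii) hold, and the rows are independent because $5t\le k$.
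\end{proof}

A \emph{block} is a set of coordinates indexed by $[k]\times\bF_q$, viewed as $k$ rows of $q$ cells. A word $v\in\bF_q^k$ selects the cells $(i,v_i)$, and we write $x_v=(x_{i,v_i})_{i\in[k]}$. For each shift $a\in\bF_q^k$ we define a function $f_a$ on a block. We take $L$ disjoint blocks with independent uniform shifts $a_1,\dots,a_L$, and evaluate $f_{a_l}$ on block $l$.

\paragraph{Polynomials.}
Let $L=\lfloor d^{0.9}\rfloor$ and
\[
f_a(x)=\frac1{\sqrt{LN}}\sum_{v\in a+H}\ \prod_{i=1}^kx_{i,v_i},\qquad F=\sum_{l=1}^Lf_{a_l}.
\]
Then $F$ has $LN\le d$ monomials and unit norm. In this case let $\Gamma\subseteq\{\pm1\}^k$ be the subgroup of strings with product $1$.

\paragraph{DNF formulas.}
Let $\kappa=\lfloor k/2\rfloor$. By the Gilbert--Varshamov bound there is a binary linear code of length $k$, dimension $\kappa$ and distance at least $k/10$. Let $\Gamma\subseteq\{\pm1\}^k$ be its annihilator, a subgroup of density $2^{-\kappa}$. Put $\nu=N2^{-\kappa}\le2d^{-0.45}$, $L=\lfloor(\ln2)/\nu\rfloor\le\sqrt d$, and
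\[
f_a(x)=\bigvee_{v\in a+H}\one\{x_v\in\Gamma\},\qquad F=2\bigvee_{l=1}^Lf_{a_l}-1.
\]
This is a DNF with $LN2^{k-\kappa}\le2^k\le d$ terms.

In both cases the blocks fit, since $Lqk\le d$. Also, in both cases every nonconstant character of $\{\pm1\}^k$ that is trivial on $\Gamma$ has degree at least $k/10$.

\subsection{One block}

Write the inputs of a window as $x^{(s)}=x\odot z^{(s)}$, for $0\le s<m$. The start $x$ is uniform and independent of the \emph{pattern} $z=(z^{(s)})_s$. Call $z$ \emph{light} on a block if at most $t$ of its steps flip a coordinate of that block.

\begin{lemma}\label{lem:light}
The pattern is light on a given block with probability at least $1-d^{-\Lambda/2}$.
\end{lemma}

\begin{proof}
If $\Lambda=k/m$, then $t=m$ and every pattern is light. Otherwise $\log R=\Lambda^2(\log d)/k\ge\Lambda^2$. It follows that $q\le R^{1/4}$ and $ek/t\le e\Lambda\le R^{1/4}$. The failure probability is at most
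\[
\binom mt\Big(\frac{qk}d\Big)^t\le\Big(\frac{eqk}{tR}\Big)^t\le R^{-t/2}\le d^{-\Lambda/2}.\qedhere
\]
\end{proof}

For the rest of this subsection, fix a block and a light pattern, and restrict all vectors to that block. Define the label vector of the block by
\[
Y_a=\big(f_a(x\odot z^{(s)})/\sigma+g_s\big)_{s<m}\ \text{ for polynomials},\qquad
Y_a=\big(f_a(x\odot z^{(s)})\big)_{s<m}\ \text{ for DNF}.
\]

\begin{lemma}[Symmetry]\label{lem:sym}
For uniform $x$, the law of $Y_a$ does not depend on $a$.
\end{lemma}

\begin{proof}
All the $z^{(s)}$ equal $1$ outside a set $J$ of at most $t$ rows. The function $f_a$ depends only on the coset $a+H$, so by Lemma~\ref{lem:code}(i) we may assume that $a$ vanishes on $J$. Define the coordinate permutation $(\pi x)_{i,u}=x_{i,u+a_i}$. Then $f_a=f_0\circ\pi$ and $\pi z^{(s)}=z^{(s)}$. Hence $f_a(x\odot z^{(s)})=f_0(\pi x\odot z^{(s)})$ for all $s$, and $\pi x$ is uniform.
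\end{proof}

Let $\cV_a$ be the span of the functions of $x$ that depend on at most $r$ of the cosets $x_v\Gamma$, $v\in a+H$. Let $\cS_a$ be the family of sets of cells that have at most $r$ cells in each row and contain at least $k/20$ cells of some $v\in a+H$. Note that $\emptyset\notin\cS_a$.

\begin{lemma}[Few juntas are hard to guess]\label{lem:spread}
The space $\cV_a$ is contained in the span of $1$ and $\{\chi_S:S\in\cS_a\}$. Any $r$ of the cosets $x_v\Gamma$, $v\in a+H$, are independent. Finally, $\pr_a(S\in\cS_a)\le d^{-c\Lambda}$ for every fixed $S$.
\end{lemma}

\begin{proof}
Let $U\subseteq a+H$ have size at most $r$. Functions of $(x_v\Gamma)_{v\in U}$ are spanned by the products $\chi_S(x)=\prod_{v\in U}\psi_v(x_v)$, where each $\psi_v$ is a character trivial on $\Gamma$. The set $S$ has at most $r$ cells per row. Suppose some $\psi_v$ is nonconstant. It involves at least $k/10$ cells of $v$. By Lemma~\ref{lem:code}(ii), at most $5tr\le k/20$ of them belong to other words of $U$. Thus $S\in\cS_a$, which proves the first claim. In particular every such product has mean zero, which proves the second.

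For the last claim we may assume that $S$ has at most $r$ cells per row. For fixed $v\in H$, the $k$ cells of $a+v$ fall in $S$ independently, each with probability at most $r/q\le q^{-1/2}$. By a union bound and~\eqref{eq:params},
\[
\pr_a(S\in\cS_a)\le N2^kq^{-k/40}\le d^{2-\Lambda/6400}.\qedhere
\]
\end{proof}

Let $p_a(x,y)$ be the conditional density of $Y_a$ given $x$, with respect to a probability measure $\omega$ that does not depend on $a$. For polynomials, $\omega$ is the standard Gaussian measure on $\bR^m$. For DNF, $\omega$ is uniform on the set $\mathcal Y$ of binary sequences that change only at steps where the block is flipped. Note that $|\mathcal Y|\le2^{t+1}\le d$. Norms of functions of $(x,y)$ are taken in $L^2(\mathrm{Unif}\otimes\omega)$.

\begin{lemma}[Many juntas rarely interact]\label{lem:trunc}
We have $\|p_a\|^2\le d$. Moreover, $p_a=p_a'+p_a''$, where $p_a'(\cdot,y)\in\cV_a$ for every $y$ and $\|p_a''\|^2\le d^{-c\Lambda}$.
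\end{lemma}

\begin{proof}
\emph{Polynomials.} Let $u=u(x)=(f_a(x\odot z^{(s)})/\sigma)_s$. Since $|f_a|\le\sqrt{N/L}$ and $\sigma^2\ge m/\sqrt d$, we have $|u|^2\le\sqrt d\,N/L\le d^{-1/3}$. The Hermite expansion of the density is
\[
p_a(x,y)=e^{\langle u,y\rangle-|u|^2/2}=\sum_{\alpha\in\mathbb N^m}\frac{u^\alpha}{\alpha!}\mathrm{He}_\alpha(y).
\]
Its part with $|\alpha|=j$ has squared $L^2(\omega)$ norm $|u|^{2j}/j!$, so $\|p_a\|^2\le e$. Let $p'_a$ be the part with $|\alpha|\le r$. Each $u_s$ is a linear combination of the parities of the $x_v$, so $p_a'(\cdot,y)\in\cV_a$. The remainder satisfies $\|p_a''\|^2\le d^{-r/3}$.

\emph{DNF formulas.} Let $X_v=(\one\{(x\odot z^{(s)})_v\in\Gamma\})_{s<m}$. This vector is a function of $x_v\Gamma$, and it is nonzero with probability at most $(t+1)2^{-\kappa}$. Let $Z$ count the $v\in a+H$ with $X_v\ne0$, and put $\nu'=(t+1)\nu$. Then $27\nu'\le d^{-1/3}$. By the independence in Lemma~\ref{lem:spread}, $\E\binom Zi\le(\nu')^i$ for $i\le r$.

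Fix $y$, and let $\Psi(Y)=|\mathcal Y|\,\one\{Y=y\}$. Then $p_a(x,y)=\Psi(\bigvee_vX_v)$, and $\|p_a\|^2=|\mathcal Y|\le d$. By M\"obius inversion,
\[
p_a(x,y)=\sum_{U\subseteq a+H}D_U,\qquad D_U:=\sum_{U'\subseteq U}(-1)^{|U\setminus U'|}\,\Psi\Big(\bigvee_{v\in U'}X_v\Big).
\]
Here $|D_U|\le2^{|U|}d$, and $D_U=0$ if $X_v=0$ for some $v\in U$. Let $j=\lfloor r/2\rfloor$ and $p_a'=\sum_{|U|<j}D_U$, which lies in $\cV_a$. If $Z<j$, then $p_a''=0$. If $Z\ge j$, then $\binom Zi\le\binom Zj\binom ji$ for $i<j$, and so
\[
|p_a''|\le d+d\sum_{i<j}2^i\binom Zi\le d\,3^j\binom Zj.
\]
A set of size $i$ is the union of at most $3^i$ ordered pairs of sets. Therefore
\[
\E\binom Zj^2\le\sum_{i=j}^{2j}3^i\,\E\binom Zi\le2(3\nu')^j,
\]
and $\|p_a''\|^2\le2d^2(27\nu')^j\le2d^{2-j/3}$. In both cases the claim follows from $r\ge\Lambda/400$.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\tilde Y$ have the law of $Y_0$ and be independent of $x$. For every $\psi$ with $|\psi|\le1$,
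\[
\E_a\big(\E\,\psi(x,Y_a)-\E\,\psi(x,\tilde Y)\big)^2\le d^{-c\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $\Pi_\emptyset$ denote averaging over $x$. Let $\Pi_a$ be the orthogonal projection onto the functions whose Fourier support in $x$ lies in $\cS_a$. By Lemma~\ref{lem:sym}, $\Pi_\emptyset p_a$ is the density of $\tilde Y$. By Lemma~\ref{lem:spread}, the orthogonal projection $\mathrm{Id}-\Pi_\emptyset-\Pi_a$ annihilates $p_a'$. So the difference of expectations equals
\[
\langle\psi,(\mathrm{Id}-\Pi_\emptyset)p_a\rangle=\langle\Pi_a\psi,p_a\rangle+\langle\psi,(\mathrm{Id}-\Pi_\emptyset-\Pi_a)p_a''\rangle.
\]
Its square is at most $2d\|\Pi_a\psi\|^2+2\|p_a''\|^2$. Parseval's identity gives $\E_a\|\Pi_a\psi\|^2\le\max_S\pr_a(S\in\cS_a)$. Now apply Lemmas~\ref{lem:spread} and~\ref{lem:trunc}.
\end{proof}

\subsection{Finishing the Proof}

\begin{proof}[Proof of Proposition~\ref{prop:hidden}]
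Let $\tilde x$ be an independent uniform point. For $0\le l\le L$, define a law $P^{(l)}$ on windows as follows. The inputs are $x\odot z^{(s)}$. In computing the labels, a block $i\le l$ contributes $f_{a_i}(x\odot z^{(s)})$, and a block $i>l$ contributes $f_0(\tilde x\odot z^{(s)})$. Then $P^{(L)}=P_F$, while $P_*:=P^{(0)}$ does not depend on $F$.

To compare $P^{(l)}$ with $P^{(l-1)}$, condition on $z$ and $a_1,\dots,a_{l-1}$, and average $\phi$ over the coordinates of $x$ and $\tilde x$ outside block $l$. For polynomials, attach the label noise to block $l$. The result is a function $\psi$ of the starting point and the label vector of block $l$. It is bounded by $1$ and does not depend on $a_l$. When $z$ is light on block $l$, Lemma~\ref{lem:block} applies. By Lemma~\ref{lem:light} and Minkowski's inequality,
\[
\big(\E_F(P_F\phi-P_*\phi)^2\big)^{1/2}\le L\big(d^{-c\Lambda/2}+2d^{-\Lambda/2}\big).
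\]
Since $L\le d$, this gives the required bound after decreasing $c$.

It remains to bound $\bar F$. For polynomials, each of the $Lq^k$ possible monomials appears with probability $N/q^k$, so $\|\bar F\|_2^2=N/q^k\le d^{-1}$. For DNF, $\pr_x(f_a=1)$ does not depend on $a$, and by pairwise independence it lies in $[\nu-\nu^2,\nu]$. So $\E_xF$ does not depend on the shifts, and it is $O(\nu)$ by the choice of $L$. For the query $\phi=\bar F(x^{(0)})y^{(0)}$ we have $\E_FP_F\phi=\|\bar F\|_2^2$ and $P_*\phi=(\E_xF)^2$. Hence $\|\bar F\|_2^2\le O(\nu^2)+d^{-c\Lambda/2}\le d^{-2/3}$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
If $\|f\|_2=1$ and $\|h-f\|_2^2\le\frac12$, then $\corr(h,f)\ge1/\sqrt2$. On targets of unit norm, a successful learner therefore has expected correlation at least $0.9/\sqrt2-0.1>\frac12$.

Suppose $\Lambda\ge\Lambda_0$, and let the oracle answer $P_*\phi$ whenever this is valid. Compare with the run in which all the answers are $P_*\phi$. Its queries and its output $h_*$ are independent of $F$, so $\E\corr(h_*,F)\le\|\bar F\|_2$. By Markov's inequality and a union bound, the two runs differ with probability at most $Q^3d^{-c\Lambda}$. Thus $\frac12\le d^{-1/3}+2Q^3d^{-c\Lambda}$, which gives the bound.

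If $\Lambda<\Lambda_0$, it suffices to show that $Q\ge\sqrt d$. Each class contains all the functions $n^{-1/2}\sum_{i\le n}\pm e_i$ for some orthonormal family with $n\ge d/2$. For $\cP_k$ take the coordinates, and for $\DNF$ take the normalized point indicators on $\lfloor\log d\rfloor$ fixed variables. Choose the signs at random, and let the oracle round to a multiple of $1/Q$. For fixed coins there are at most $(2Q+1)^Q$ outputs. By Hoeffding's inequality, each has correlation at least $1/\sqrt2$ with probability at most $e^{-n/4}$. So $(2Q+1)^Qe^{-d/8}\ge0.9$, and $Q\ge\sqrt d$.
\end{proof}

\section{Proof of the Upper Bounds in Theorem~\ref{thm:main}}

Take $w=k$ for polynomials and $w=\lceil3\log d\rceil$ for DNF. If $m=1$, skip Phase~1 and use the single container $[d]$, at cost $d^{O(k)}=d^{O(\Lambda)}$. Otherwise run Algorithm~\ref{alg} with
\[
t=\min\{m-1,\lceil k/\Lambda\rceil\}.
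\]
Then $t\le\log d$, $k/t\le2\Lambda$, and $t\log R\le2(k/\Lambda)\log R\le2\Lambda\log d$. Hence
\begin{equation}\label{eq:K}
K:=(8R)^{2t}\le d^{O(\Lambda)}\qquad\text{and}\qquad b^w=d^{8w/t}\le d^{O(\Lambda)}.
\end{equation}

\subsection{Containers: results of Phase 1}

The first lemma adapts the estimates of~\cite{BMOS05} to short lags.

\begin{lemma}\label{lem:W}
For $|I|\le t$, one query of tolerance $1/(Kd^{O(1)})$ estimates $W(I)$ to within $\beta^2/10$. Moreover, $\sum_{|I|=j}W(I)\le K$ for every $j\le t$.
\end{lemma}

\begin{proof}
For a lag $\ell$, let $z=x^{(0)}\odot x^{(\ell)}$. Since $x^{(0)}$ is uniform and independent of $z$,
\[
\E[f(x^{(0)})f(x^{(\ell)})\mid z]=\sum_S\hat f(S)^2\chi_S(z).
\]
We find a weight $\omega_I$ with $|\omega_I|\le K$ and $\E[\omega_I(z)\chi_S(z)]=\rho^{|S|}\one\{I\subseteq S\}$ for all $S$. This gives $W(I)=\E[f(x^{(0)})f(x^{(\ell)})\omega_I(z)]$.

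Suppose $m\le\sqrt d$, so that $d\le R^2$, and take $\ell=t$. For $U\subseteq I$, let $E_U$ be the event that $z$ equals $-1$ exactly on $U$. Its probability is at least $(2d)^{-t}\ge1/K$. The weight
\[
\omega_I=2^{-|I|}\sum_{U\subseteq I}(-1)^{|U|}\,\one_{E_U}/\pr(E_U)
\]
works, because $2^{-|I|}\sum_{U\subseteq I}(-1)^{|U|+|U\cap S|}=\one\{I\subseteq S\}$. In this case $\sum_{|I|=j}W(I)\le d^j\le K$.

Suppose $m>\sqrt d$, and average over $\ell\sim\mathrm{Poisson}(m/4)$. The coordinates of $z$ are then independent with mean $\rho$. The weight
\[
\omega_I(z)=\prod_{i\in I}\frac{\rho(z_i-\rho)}{1-\rho^2}
\]
works, and $|\omega_I|\le(1-\rho)^{-t}\le(8R)^t$. We discard the lags outside $[1,m-1]$. They have probability at most $2e^{-m/4}$, so this causes an error of at most $2Kd\,e^{-\sqrt d/4}$. Since $\binom nj\rho^{n}(1-\rho)^j\le1$, we also have
\[
\sum_{|I|=j}W(I)=\sum_S\hat f(S)^2\binom{|S|}j\rho^{|S|}\le(8R)^j\le K.
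\]

For $\ell\ge1$, replacing $f(x^{(0)})f(x^{(\ell)})$ by $y^{(0)}y^{(\ell)}$ does not change the mean. Finally, clip the labels to $[-d,d]$ and divide by $Kd^2$ to obtain a query. As $\|f\|_\infty,\sigma\le\sqrt d$, clipping causes an error of $Ke^{-\Omega(d)}$. Both errors are negligible, because $K\le d^{O(\log d)}$.
\end{proof}

Every kept set has $W(I)\ge0.4\beta$. By Lemma~\ref{lem:W}, there are at most $3tK/\beta\le d^{O(\Lambda)}$ kept sets.

\begin{lemma}\label{lem:container}
Every $S$ with $\mu(S)\ge\beta$ lies in $U_I$ for some kept $I$. Moreover, every kept $I$ satisfies
\[
|U_I|\le\frac{8b}{W(I)}\sum_{S\supseteq I}|S|\,\mu(S).
\]
\end{lemma}

\begin{proof}
Let $I$ be kept. Since $1\le b\le1/\beta$, all estimation errors are at most $\beta/(10b)\le W(I)/(4b)$. It follows that
\[
W(I\cup\{j\})\ge\frac{W(I)}b\quad\Longrightarrow\quad j\in U_I\quad\Longrightarrow\quad W(I\cup\{j\})\ge\frac{W(I)}{8b}.
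\]
The size bound follows from the second implication and the identity $\sum_jW(I\cup\{j\})=\sum_{S\supseteq I}|S|\mu(S)$.

Now let $\mu(S)\ge\beta$. Every subset of $S$ has $W\ge\beta$, so all its subsets of size less than $t$ are kept. Start with $I=\emptyset$. As long as some $j\in S$ has $W(I\cup\{j\})<W(I)/b$, add it to $I$. After $t$ additions we would have $W(I)<b^{-t}=\beta$, which is impossible. So the process stops at a kept set $I$, and the first implication gives $S\subseteq U_I$.
\end{proof}

\subsection{Finishing the Proof}

\paragraph{Cost of Phase 2.}
Let $D\ge w$ satisfy $\sum_{|S|>D}\mu(S)\le\beta/d$. For kept $I$ we then have $\sum_{S\supseteq I}|S|\mu(S)\le DW(I)+\beta\le4DW(I)$, so $|U_I|\le32bD$. By~\eqref{eq:K}, the number of subsets of $U_I$ of size at most $w$ is at most
\[
(32ebD/w)^w\le d^{O(\Lambda)}(D/w)^w.
\]
For polynomials we can take $D=w$.

A DNF with $s$ terms has Fourier weight at most $\eta$ above degree $O(\log(s/\eta)\log(1/\eta))$~\cite[Section 4.4]{OD14}. So for DNF we can always take $D=O(\log^2d)$. If $R<\log d$, then $\rho=e^{-1/(4R)}$, and $D=O(R\log d)$ also works. Thus $(D/w)^w\le d^{O(1+\min\{\log R,\log\log d\})}$.

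Each coefficient is estimated by a clipped and rescaled version of the query $y^{(0)}\chi_S(x^{(0)})$, with tolerance $d^{-O(1)}$. The number of queries and their tolerance are therefore as claimed.

\paragraph{Accuracy.}
If $|S|\le w$ and $|\hat f(S)|\ge\gamma$, then $\mu(S)\ge\gamma^2e^{-w/4}\ge\beta$, so $S$ is examined by Lemma~\ref{lem:container}. Hence the output approximates all coefficients of degree at most $w$ to within $\gamma$. It is nonzero only where $|\hat f(S)|\ge\gamma/4$. For $f\in\cP_k$, the resulting polynomial has squared error at most $d\gamma^2\le\varepsilon$.

For DNF we use two results of Feldman~\cite[Theorems 3.8 and 4.1]{Fel12}. First, for an $s$-term DNF $f$ and any $h:\{\pm1\}^d\to[-1,1]$,
\[
\E|f-h|\le(2s+1)\max_{|S|\le w}|\hat f(S)-\hat h(S)|+4s2^{-w}.
\]
Second, suppose we are given $\gamma$-approximations to the coefficients of degree at most $w$ of a Boolean $f$, of which $O(\gamma^{-2})$ are nonzero. Then a randomized algorithm finds, in time $\mathrm{poly}(d,1/\gamma)$ and with probability $0.99$, such an $h$ for which the maximum is at most $5\gamma$. Together these give $\|h-f\|_2^2\le2\E|f-h|=O(d^{-2})\le\varepsilon$. If running time is ignored, $h$ can be chosen deterministically.

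All our queries can be evaluated in polynomial time. By Hoeffding's inequality, $Q$ queries of tolerance $1/Q$ can be answered from $Q^{O(1)}$ independent windows. This proves the last assertion of Theorem~\ref{thm:main}.\qed

\section{Proof of Theorem~\ref{thm:sgd}}

\begin{lemma}\label{lem:var}
For a fixed target and a fixed query $\phi$, the average of $\phi$ over a batch has variance at most $4d/B$.
\end{lemma}

\begin{proof}
The walk is reversible, with eigenvalues $1-j/d$ for $0\le j\le d$. Consider two windows whose starting times differ by $n\ge m$. Condition the first on its last input and the second on its first input. By the Markov property, the covariance of their $\phi$-values is at most $(1-1/d)^{n-m+1}$. For $n<m$ it is at most $1$. Summing gives a variance of at most $(2m+2d)/B$.
\end{proof}

\begin{proof}[Proof of part (a)]
Take $F$ and $P_*$ from Proposition~\ref{prop:hidden}. Let $G_n(\theta)$ be the average clipped gradient on batch $n$, and let $G_*(\theta)$ be the mean clipped gradient under $P_*$. Let $\theta_*^{(n)}$ be the noisy iteration driven by $G_*$. It is independent of $F$ and of the data, so $\E\corr(h_{\theta_*^{(T)}},F)\le\|\bar F\|_2\le d^{-1/3}$.

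Condition on $F$ and on the whole labelled trajectory. Both iterations are then Markov chains with Gaussian steps of equal covariance. By the chain rule, the relative entropy of the reference path with respect to the true path is at most
\[
\frac1{2\tau^2}\sum_{n<T}\E\,\big|G_n(\theta_*^{(n)})-G_*(\theta_*^{(n)})\big|^2,
\]
where the expectation is over the reference path. For fixed $\theta$, each coordinate of the clipped gradient is $A$ times a query. By Proposition~\ref{prop:hidden}, Lemma~\ref{lem:var} and the independence of $\theta_*^{(n)}$, the average of this expression over $F$ and the data is at most
\[
\frac{TMA^2}{2\tau^2}\Big(d^{-c\Lambda}+\frac{4d}B\Big).
\]
By the inequalities of Pinsker and Jensen, the expected total variation distance between the two paths is at most $\frac{A\sqrt{TM}}{2\tau}(d^{-c\Lambda}+4d/B)^{1/2}$. The claim follows because $|\corr|\le1$.
\end{proof}

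\begin{proof}[Proof of part (b)]
We emulate the deterministic version of the learner, padded to $Q$ queries, where $d\le Q\le d^{O(\log d)}$. Let $\eta=1/(4Q)$, and let $\bar\theta_i$ be $\theta_i$ rounded down to $\eta\mathbb Z$. Initialize a clock $\theta_0=1$ and independent $\theta_1,\dots,\theta_Q\sim\mathrm{Unif}[0,\eta]$. Use step size $1$ and the loss
\[
\cL(\theta;\xi)=-\theta_0-\theta_i\,\phi_i(\xi).
\]
Here $i\in[Q]$ is the integer nearest to $\theta_0$, and $\phi_i$ is the query that the learner asks after the answers $\bar\theta_1,\dots,\bar\theta_{i-1}$. Let $h_\theta$ be its output on the answers $\bar\theta_1,\dots,\bar\theta_Q$. Rounding has zero derivative almost everywhere. So, apart from noise, a step adds $1$ to the clock and adds the batch average of $\phi_i$ to $\theta_i$.

With probability $1-o(1)$, the noise accumulated in each coordinate over each time interval is at most $Q^{-3}$ in absolute value. Condition on such a noise sequence. Then the $i$th step updates $\theta_i$, by an amount independent of its initial value. After that step $\theta_i$ is uniform modulo $\eta$. So, except with probability $Q\cdot2Q^{-3}/\eta=8/Q$, no $\bar\theta_i$ changes after its own step.

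Given the past, $\phi_i$ is fixed and the walk starts from a fixed point. View each step as resampling a uniform coordinate, and couple the walk with a stationary one by using the same coordinates and values. The two agree after $d^2$ steps except with probability $de^{-d}$, and these first steps change the batch average by at most $2d^2/B\le\eta/2$. By Lemma~\ref{lem:var} and Chebyshev's inequality, all $Q$ batch averages are within $\eta$ of the values $P_f\phi_i$, except with probability $O(Qde^{-d}+dQ^3/B)=o(1)$.

On these events, $|\bar\theta_i-P_f\phi_i|\le3\eta+Q^{-3}\le1/Q$ for every $i$. The answers are thus valid, and $\|h_{\theta^{(T)}}-f\|_2^2\le\varepsilon$.
\end{proof}

\end{document}
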